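# Computing the Meaning of Interactive Proofs

Claude

*Autonomous unpublished manuscript*

## (Algorithmic Theory of Knowledge Transfer)

**Abstract.** In Kramer's Logic of interactive Proofs (LiP), the meaning of a message is the set of statements that it proves. We ask whether meaning can be computed in the intended model, whose states are all input histories with unforgeable signatures. We answer this for messages built by pairing and signing, and for *sentences*, that is, formulas without propositional variables. Neither the number nor the size of messages is bounded.

Meaning is computable, even when sentences nest persistent proofs, instant proofs, knowledge and common knowledge. With at least two agents, counting the communication medium, the two notions of proof differ greatly in cost. Meaning is PSPACE-complete in the language of persistent proofs, where every provable goal has a proof of polynomial size. It is Tower-complete in the language of instant proofs, where shortest proofs have no elementary bound. Tower-hardness holds already at the empty history, for sentences built from two atoms and two knowledge operators.

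**Keywords** consistent cuts; epistemic model checking; message meaning; persistent and instant proofs; proof length; signatures; tree automata.

# 1 Introduction

This paper concerns what an agent can conclude from a signed message, and how much computation that conclusion takes.

## 1.1 Motivation, Goal & Problem

### 1.1.1 Motivation

Kramer [K12] regards a message as a proof of a statement if knowing the message would make its recipient know the statement. The proof is *persistent* if this knowledge survives whatever else the recipient learns. It is *instant* if the knowledge is guaranteed only at the moment of receipt. The *meaning* of a message is the set of statements that it proves [K12, Corollary 4].

Agents in this theory check proofs themselves, but no procedure is given for doing so. The completeness and decidability theorems of [K12] concern validity over a class of abstract frames. They do not say what holds at a given history of the intended model. There, an agent must consider infinitely many messages that the others may have received, including signed reports of any depth about each other's signatures.

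### 1.1.2 Goal

We want to determine whether an agent can compute what a message proves to her, and at what cost.

### 1.1.3 Problem

A sentence speaks only about who knows or can prove what, so it has a definite truth value at each history.

> Given a history, a message $M$ and a sentence $\phi$, is $M$ a proof of $\phi$? If $\phi$ has a proof, how long is the shortest one?

## 1.2 Solution & Methodology

### 1.2.1 Solution

Fix a finite set of at least two agents, one of which is the medium. For messages built by pairing and signing, the answer is as follows.

| Proofs and goals | Is $M$ a proof of $\phi$? | Shortest proof, if one exists |
|---|---|---|
| persistent | PSPACE-complete | polynomial in the size of $\phi$ |
| instant | Tower-complete | no elementary bound |

Here $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$. The class Tower consists of the problems decidable in time $\mathrm{tower}(e(n))$ for some elementary function $e$. Hardness for it is under elementary reductions [S16].

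### 1.2.2 Methodology

We replace histories by the finite down-sets of a partial order of learning events. The upper bounds come from finite summaries of these sets that respect unions. A persistent sentence depends only on a few chains of signatures. An instant sentence can also detect which messages were signed *together*. Nested signatures then behave like hereditarily finite sets, which gives the lower bound.

## 1.3 Contribution & Roadmap

### 1.3.1 Contribution

For the messages and sentences just described, we prove:

1. that truth in the intended model is decidable, and that the persistent proofs of a goal form a regular tree language, as do its instant proofs for a single reviewer (Theorem 1);
2. a normal form for persistent sentences, and the first row of the table (Theorem 2);
3. the second row of the table (Theorem 3).

The third result exhibits one fixed two-agent S5-model whose basic modal theory over two atoms is decidable but not elementary.

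### 1.3.2 Roadmap

Section 2 presents the model. Sections 3–5 prove the three theorems, with two technical proofs placed in Appendix A. Section 6 discusses earlier work.

# 2 Sentences about signed messages

## 2.1 Syntactically

**Definition 1 (Messages and sentences).** Fix a finite set $\mathcal A$ of agents containing the medium $\mathtt{CM}$. The *constants* $c$ are the agent names and the symbols $\mathtt K_a,\mathtt S_a$ for $a\in\mathcal A$. Messages and sentences are given by

$$M::=c\mid(M,M)\mid\langle M\rangle_a$$

$$\phi::=a\,\mathsf k\,M\mid\neg\phi\mid\phi\wedge\phi\mid M:_a^{\mathcal C}\phi\mid M::_a^{\mathcal C}\phi\mid \mathsf K_a\phi\mid \mathsf{CK}_{\mathcal C}\,\phi,$$

where $\mathcal C\subseteq\mathcal A$, and $\mathcal C\ne\emptyset$ in the last clause. A sentence is *persistent* if its only modalities are of the form "$:$". It is *instant* if its only modalities are of the forms "$::$" and $\mathsf K_a$.

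The message $\langle M\rangle_a$ is $M$ signed by $a$, and $a\,\mathsf k\,M$ says that $a$ knows $M$. As in the base theory of [K12], there are no application-specific data.

Tuples are iterated pairs, and $b^{(n)}$ is a tuple of $n$ copies of $b$. The size of a message or sentence is its length as a string.

## 2.2 Semantically

### 2.2.1 Concretely

We recall the semantics of [K12, Definition 3 and Sections 2.3–2.4].

**Definition 2 (The intended model).** Let $\mathrm{cl}_a(D)$ be the least set containing $D\cup\{a\}$ and closed under pairing, unpairing, signing $M\mapsto\langle M\rangle_a$, and analysis $\langle M\rangle_b\mapsto(M,b)$ for every $b$.

Let $s$ be a finite sequence of inputs "$a$ receives $M$". For $a\ne\mathtt{CM}$, the set $\mathrm{cl}_a^s$ is the $\mathrm{cl}_a$-closure of the messages received by $a$. For $a=\mathtt{CM}$, it is the closure of all received messages. We call $s$ a *history* if every prefix $t$ of $s$ satisfies

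$$\langle M\rangle_b\in\mathrm{cl}_a^t\ \Longrightarrow\ M\in\mathrm{cl}_b^t\qquad\text{(unforgeability)}.$$

Define the following relations on histories.

- $s\le_a t$ means $\mathrm{cl}_a^s\subseteq\mathrm{cl}_a^t$, and $s\equiv_a t$ means equality of these sets.
- $\le_{\mathcal C}$ and $\equiv_{\mathcal C}$ are the reflexive transitive closures of the respective unions over $a\in\mathcal C$.
- $s<_a^M t$ means $\mathrm{cl}_a(\mathrm{cl}_a^s\cup\{M\})=\mathrm{cl}_a^t$.
- The relations $<_{\mathcal C}^M$ are the least ones that contain $<_a^M$ for $a\in\mathcal C$ and satisfy ${<_{\mathcal C}^M}\circ{<_{\mathcal C}^N}\subseteq{<_{\mathcal C}^{(M,N)}}$.

The atom $a\,\mathsf k\,M$ holds at $s$ if $M\in\mathrm{cl}_a^s$. The operators $\mathsf K_a$ and $\mathsf{CK}_{\mathcal C}$ are the boxes of $\equiv_a$ and $\equiv_{\mathcal C}$. Finally:

- $s\models M:_a^{\mathcal C}\phi$ if $a\,\mathsf k\,M\to\mathsf K_a\phi$ holds at all $t$ with $s\le_{\mathcal C\cup\{a\}}t$;
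- $s\models M::_a^{\mathcal C}\phi$ if $a\,\mathsf k\,M\to\mathsf K_a\phi$ holds at all $t$ with $s<^M_{\mathcal C\cup\{a\}}t$.

Thus $\mathsf K_a\phi$ is equivalent to $a::_a^\emptyset\phi$. We write $\Box_a\phi$ for $a:_a^\emptyset\phi$. The auxiliary notation $\mathsf U\phi$ means that $\phi$ holds at every history.

### 2.2.2 Order-theoretically

A *token* is a constant or a signed message. The *parts* of a message are the tokens given by

$$\mathrm{pt}(c)=\{c\},\qquad \mathrm{pt}((M,N))=\mathrm{pt}(M)\cup\mathrm{pt}(N),\qquad \mathrm{pt}(\langle M\rangle_b)=\{\langle M\rangle_b,\,b\}\cup\mathrm{pt}(M).$$

Write $q\sqsubseteq M$ for $q\in\mathrm{pt}(M)$. This relation partially orders the tokens.

A token is an *$a$-prime* unless it is the name $a$ or is signed by $a$, that is, has the form $\langle M\rangle_a$. For a message or set of messages $D$, let $P_a(D)$ be the set of its parts that are $a$-primes.

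**Lemma 1 (Primes).** $M\in\mathrm{cl}_a(D)$ if and only if $P_a(M)\subseteq P_a(D)$. Moreover, $\mathrm{cl}_a(D)$ is generated from $P_a(D)\cup\{a\}$ by pairing and signing by $a$.

*Proof.* The set of $M$ with $P_a(M)\subseteq P_a(D)$ contains $D\cup\{a\}$ and is closed under the four rules. Conversely, unpairing and analysis put all parts of $D$ into $\mathrm{cl}_a(D)$. By induction, every $M$ is built from $P_a(M)\cup\{a\}$ by pairing and signing by $a$. ∎

**Definition 3 (Events and cuts).** An *event* is a pair $(a,p)$ with $p$ an $a$-prime. Its *owner* is $a$. Put $(b,q)\preceq(a,p)$ if

- $q\sqsubseteq p$ and $b\in\{a,\mathtt{CM}\}$, or
- $q\sqsubseteq r\sqsubseteq p$ for some token $r$ signed by $b$.

A *cut* is a finite downward closed set $X$ of events. We write $X_a=\{p:(a,p)\in X\}$.

The relation $\preceq$ is reflexive and transitive. If two events are below each other, their tokens coincide. The second clause then cannot apply, so their owners coincide too. Hence $\preceq$ is a partial order. Each principal down-set ${\downarrow}e$ is finite.

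**Proposition 1 (Histories as cuts).** The map sending $s$ to the set $X^s$ of events $(a,p)$ with $p\in\mathrm{cl}_a^s$ is a surjection from histories onto cuts. The truth of a sentence at $s$ depends only on $X^s$.

*Proof.* By Lemma 1, $X^s$ is finite. Let $(b,q)\preceq(a,p)\in X^s$. The token $p$ is part of a received message, and both $a$ and $\mathtt{CM}$ know all parts of $p$. This covers the first clause. Under the second clause, $a$ knows $r$. By unforgeability $b$ knows $r$, and therefore $q$. So $X^s$ is a cut.

Given a cut, list its events in an order extending $\preceq$. For each $(a,p)$ in turn, let $a$ receive $p$. This input supplies $P_a(p)$ to $a$ and $P_{\mathtt{CM}}(p)$ to $\mathtt{CM}$. All the corresponding events lie below $(a,p)$, so the input adds exactly the event $(a,p)$.

Suppose that at some stage $a$ knows $r=\langle M\rangle_b$. If $a=b$, then $b$ knows $M$ by analysis. Otherwise $(a,r)$ has been listed, and so have all $(b,q)$ with $q\in P_b(M)$. Again $b$ knows $M$, so the sequence is a history.

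Finally, $X^s$ determines every $\mathrm{cl}_a^s$, and Definition 2 evaluates sentences using these sets alone. ∎

**Remark 1.** Our unforgeability condition is the law of message attribution of [K12, Theorem 2.20]. Kramer phrases his condition in terms of a prefix at which only the signer knows the signature. In the histories just constructed, each input changes the knowledge of a single agent. So every signature is first known to its signer alone, and demanding this of all histories yields the same cuts and truth values.

From now on we evaluate sentences at cuts. For a message or finite set of messages $D$, let $\mu_a(D)$ be the least cut containing $\{a\}\times P_a(D)$. Then $\mu_a(D)_a=P_a(D)$.

An *$a$-view* is a finite set $x$ with $P_a(x)=x$. The $a$-views are exactly the sets $X_a$. Put $i_aX=\mu_a(X_a)$. This is the least cut with the same $a$-view as $X$, and $i_a$ preserves unions.

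**Lemma 2 (Modalities on cuts).**

1. $X\le_aY$ if and only if $i_aX\subseteq Y$.
2. $X<_a^MY$ if and only if $Y_a=X_a\cup P_a(M)$. The sentence $M::_a^\emptyset\phi$ holds at $X$ if and only if $\phi$ holds at all such $Y$.
3. If $|\mathcal C|\ge2$, then $\equiv_{\mathcal C}$ and $\le_{\mathcal C}$ relate any two cuts.
4. $M:_a^{\mathcal C}\phi$ is equivalent to $\Box_a(a\,\mathsf k\,M\to\phi)$ if $\mathcal C\subseteq\{a\}$, and to $\mathsf U(a\,\mathsf k\,M\to\phi)$ otherwise.

*Proof.* Items 1 and 2 follow from Lemma 1. For 3, deleting a maximal event of a cut changes only its owner's view. Some member of $\mathcal C$ is not that owner, so repeated deletion connects every cut to $\emptyset$. Item 4 follows from 1 and 3, because the set of relevant cuts satisfying $a\,\mathsf k\,M$ is closed under $\equiv_a$. ∎

Put $X'=X$ if $\mathcal C\subseteq\{a\}$, and $X'=\emptyset$ otherwise. Then item 4 can be restated as

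$$X\models M:_a^{\mathcal C}\phi\quad\Longleftrightarrow\quad X'\cup\mu_a(M)\models\Box_a\phi.\tag{1}$$

# 3 Meaning is computable

An *automaton* is a homomorphism $\theta$ from the algebra of messages to a finite algebra $Q$ of the same signature. In other words, it is a deterministic bottom-up tree automaton without designated accepting states.

For a cut $X$, put $\theta X=\{(a,\theta p):(a,p)\in X\}$. This map preserves unions. We say that $\theta$ *recognises* $\phi$ if the truth of $\phi$ at $X$ depends only on $\theta X$. Define

$$\theta^+M=\bigl(\theta M,\ (\theta\mu_a(M))_{a\in\mathcal A}\bigr).$$

**Lemma 3 (Refinement).** The map $\theta^+$ is an automaton with at most $|Q|\,2^{|Q||\mathcal A|^2}$ states, computable from $\theta$.

*Proof.* We have $\mu_a((M,N))=\mu_a(M)\cup\mu_a(N)$ and $\mu_a(\langle M\rangle_a)=\mu_a(M)$. For $p=\langle M\rangle_b$ with $b\ne a$, we claim

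$$\mu_a(p)=\{(a,p)\}\cup\mu_a(M)\cup\mu_a(b)\cup\mu_b(M)\cup\mu_{\mathtt{CM}}(p),$$

where the last term is omitted if $a=\mathtt{CM}$.

All events on the right lie below $(a,p)$. Conversely, let $(c,q)\preceq(a,p)$. If $c=a$, this event is in one of the first three terms. If $c=\mathtt{CM}\ne a$, it is in the last. Otherwise $q\sqsubseteq r\sqsubseteq p$ with $r$ signed by $c\ne a$. If $r=p$, the event is in $\mu_b(M)$. If $r\ne p$, then $r\in P_a(M)$ and $(c,q)\preceq(a,r)$, so it is in $\mu_a(M)$.

Applying $\theta$ to these equations gives the transitions of $\theta^+$. ∎

**Lemma 4 (What a view leaves open).** For an $a$-view $x$, the set $\{\theta Y:Y_a=x\}$ can be computed from $\theta^+[x]=\{\theta^+p:p\in x\}$.

*Proof.* Call a message $M$ *available* in the following cases:

- $a=\mathtt{CM}$ and $M\in\mathrm{cl}_a(x)$;
- $a\ne\mathtt{CM}$ and every part of $M$ signed by $a$ lies in $\mathrm{cl}_a(x)$.

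Parts of available messages are available. Let $p$ be a $b$-prime with $b\ne a$. By Definition 3, the set $\mu_b(p)_a$ equals $P_a(p)$ if $a=\mathtt{CM}$. Otherwise it is the union of the $P_a(r)$ over the parts $r$ of $p$ signed by $a$. In both cases, $\mu_b(p)_a\subseteq x$ if and only if $p$ is available.

Consequently the cuts $Y$ with $Y_a=x$ are exactly the finite unions

$$\bigcup_{p\in x}\mu_a(p)\ \cup\ \mu_{b_1}(M_1)\cup\dots\cup\mu_{b_k}(M_k)$$

with each $b_j\ne a$ and each $M_j$ available. Their $\theta$-images can be computed from $\theta^+[x]$ and the $\theta^+$-image of the set of available messages.

It remains to compute the latter image. By Lemma 1, $\mathrm{cl}_a(x)$ is generated from $x\cup\{a\}$ by pairing and signing by $a$. For $a\ne\mathtt{CM}$, the available messages are generated from $\mathrm{cl}_a(x)$ and the constants by pairing and signing by agents other than $a$. Since $\theta^+$ is a homomorphism, we can perform these closures in its finite algebra, starting from $\theta^+[x]$. ∎

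**Theorem 1 (Computability and regularity).**

1. Deciding $s\models\phi$, for a given history $s$ and sentence $\phi$, is in Tower.
2. For every $s,a,\mathcal C$ and sentence $\phi$, the sets
$$\{M:s\models M:_a^{\mathcal C}\phi\}\qquad\text{and}\qquad\{M:s\models M::_a^\emptyset\phi\}$$
are effectively regular tree languages. One automaton, depending only on $\phi$, accepts each of them under a suitable choice of accepting states.

*Proof.* Let $[M]_b$ and $[M]_{\mathcal C}$ be the boxes of $<_b^M$ and $<_{\mathcal C}^M$. By Definition 2, $[M]_{\mathcal C}\psi$ is the conjunction of the $[M]_b\psi$ for $b\in\mathcal C$ and, if $M=(M_1,M_2)$, of $[M_1]_{\mathcal C}[M_2]_{\mathcal C}\psi$. Also $\mathsf K_b=[b]_b$. Using Lemma 2, we can therefore rewrite $\phi$ with only the modalities $\mathsf U$, $\Box_b$ and $[M]_b$. The result has at most exponential size and linear modal depth.

Let $\theta_0$ fix the constants and all subterms of messages in $\phi$, and send every other message to a sink state. It recognises the atoms of the rewritten sentence.

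Suppose that $\theta$ recognises $\psi$, and that we have a table giving the truth value of $\psi$ from $\theta X$. We compute such a table for each modality applied to $\psi$, now in terms of $\theta^+X$.

- **$\mathsf U\psi$.** Cuts are the finite unions of sets $\mu_b(M)$. So the set $I$ of all their $\theta$-images can be computed from the reachable states of $\theta^+$. Check the table on $I$.
- **$\Box_b\psi$.** The cuts $Y\supseteq i_bX$ have the images $\theta(i_bX)\cup J$ with $J\in I$. The set $\theta(i_bX)=\bigcup_{p\in X_b}\theta\mu_b(p)$ is determined by $\theta^+X$.
- **$[M]_b\psi$.** Apply Lemma 4 to the view $X_b\cup P_b(M)$.

Since $\theta^+$ determines $\theta$, Boolean combinations are handled as well. Put $\theta_{k+1}=\theta_k^+$. Then $\theta_k$ recognises every subformula of modal depth at most $k$. Each refinement costs one exponential, and the tables take time elementary in the number of states and the size of $\phi$. This proves 1.

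For 2, let $\theta$ recognise $\phi$. Then $\theta^+$ recognises $\Box_a\phi$ and $\mathsf K_a\phi$. By (1) and Lemma 2.2, membership of $M$ in either set is the truth of one of these sentences at the union of $\mu_a(M)$ with a fixed cut. It is therefore determined by $\theta^+\mu_a(M)$, which is a component of $\theta^{++}M$. ∎

Thus, for a fixed goal and history, an agent can check such proofs in one bottom-up pass.

**Remark 2 (Quantifiers).** Decidability fails for $|\mathcal A|\ge2$ if we add the guarded quantifiers $\exists m(a\,\mathsf k\,m\wedge\cdots)$ of [K12, Section 3.1] and allow variables inside messages. For $a\ne\mathtt{CM}$, define

$$D(m):=a\,\mathsf k\,\langle(m,a)\rangle_{\mathtt{CM}},\qquad R(m,m'):=a\,\mathsf k\,\langle((m,m'),\mathtt{CM})\rangle_{\mathtt{CM}}.$$

At each cut these define a finite binary relation on messages known to $a$. Every finite binary relation arises in this way, on the messages $\langle\mathtt{CM}^{(i)}\rangle_{\mathtt{CM}}$. Let $\sigma^D$ be the relativisation of an equality-free first-order sentence $\sigma$ about $R$. Then $\neg\Box_a\neg(\exists m\,D(m)\wedge\sigma^D)$ holds at $\emptyset$ exactly when $\sigma$ has a finite model. This is undecidable by Trakhtenbrot's theorem.

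# 4 Persistent proofs

By Lemmas 1 and 2, a persistent sentence can be rewritten in polynomial time using only $\Box_a$, $\mathsf U$, Boolean connectives, and atoms $a\,\mathsf k\,p$ with $p$ an $a$-prime. We assume this form and identify such an atom with the event $(a,p)$.

## 4.1 Normal form

A *chain* is a sentence $\Box_{a_1}\cdots\Box_{a_k}e$, where $e$ is an event and $k\ge0$. Chains are preserved when a cut grows. By Lemma 2.1 and induction, this chain holds at $X$ if and only if $e\in i_{a_k}\cdots i_{a_1}X$. Equivalently, it has a *witness*

$$X\ni e_1\succeq\dots\succeq e_k\succeq e_{k+1}=e,\qquad e_j\text{ owned by }a_j\text{ for }j\le k.$$

In particular, a chain holds at a union of cuts if and only if it holds at one of them.

Define sets of chains by

$$\mathrm{Ch}(e)=\{e\},\qquad \mathrm{Ch}(\Box_a\psi)=\{\Box_a\gamma:\gamma\in\mathrm{Ch}(\psi)\},\qquad \mathrm{Ch}(\mathsf U\psi)=\emptyset,$$

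taking unions at Boolean connectives. There is at most one chain for each occurrence of an atom.

**Lemma 5 (Chains suffice).** Cuts that agree on $\mathrm{Ch}(\psi)$ agree on $\psi$.

*Proof.* We use induction on the sentence. Only the case $\Box_a\psi$ needs an argument. If $X$ and $Z$ agree on $\mathrm{Ch}(\Box_a\psi)$, then $i_aX$ and $i_aZ$ agree on $\mathrm{Ch}(\psi)$. Suppose that $Y\supseteq i_aX$ refutes $\psi$. Every chain of $\mathrm{Ch}(\psi)$ true at $i_aZ$ is already true at $Y$. Hence $Y\cup i_aZ$ agrees with $Y$ on $\mathrm{Ch}(\psi)$ and refutes $\psi$. So $Z$ refutes $\Box_a\psi$. The converse is symmetric. ∎

**Lemma 6 (Pruning).** Let $\psi$ have size $n$. Every cut $Y$ agrees on $\mathrm{Ch}(\psi)$ with a cut $Y^*$ generated by at most $n$ events, each of size $O(n^2)$.

*Proof.* See Appendix A.1. ∎

We call cuts within these bounds *small* for $\psi$.

## 4.2 Complexity and proof length

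**Theorem 2 (Persistent meaning).**

1. Every persistent sentence is equivalent to a Boolean combination of chains.
2. Deciding $s\models\phi$ for persistent $\phi$ is in PSPACE. If $|\mathcal A|\ge2$, it is PSPACE-hard, even for sentences $a:_a^\emptyset\phi$ at the empty history.
3. If $\phi$ is persistent and $s\models M:_a^{\mathcal C}\phi$, then $s\models M^*:_a^{\mathcal C}\phi$ for some $M^*$ of size polynomial in the size of $\phi$, independently of $s$.

*Proof.* Item 1 is Lemma 5.

For 2, Lemmas 5 and 6 show that $\mathsf U\psi$ holds if and only if $\psi$ holds at all small cuts. Similarly, $\Box_a\psi$ holds at $X$ if and only if $\psi$ holds at $i_aX\cup Z$ for all small $Z$. Indeed, if $Y\supseteq i_aX$ refutes $\psi$, then so does $i_aX\cup Y^*$.

These equivalences give a recursive evaluation procedure. Store cuts as lists of events, starting with $X^s$. The operations $i_a$ and $\downarrow$ take polynomial time, and each modality adds only polynomially much data. So the procedure uses polynomial space.

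For hardness, fix $a\ne\mathtt{CM}$ and put

$$g_i=\langle\mathtt{CM}^{(i)}\rangle_{\mathtt{CM}}\qquad(i\ge1).$$

Since $P_a(g_i)=\{g_i,\mathtt{CM}\}$, agent $a$ can learn any $g_i$ without learning another. Consider a prenex quantified Boolean formula with variables $z_1,\dots,z_n$, whose first quantifier we may assume universal. Let $\omega_i$ say that $a$ knows exactly one of $g_{2j},g_{2j+1}$ for each $1\le j\le i$, and neither for $i<j\le n$.

Replace $z_i$ by $a\,\mathsf k\,g_{2i}$. Replace $\forall z_i\,\psi$ by $\Box_a(\omega_i\to\psi)$, and treat $\exists z_i$ dually. The $i$th modality retains the earlier choices and ranges over both choices for $z_i$. Hence the result holds at $\emptyset$ if and only if the Boolean formula is true.

For 3, apply Lemma 6 to $Y=\mu_a(M)$ and $\Box_a\phi$. With $X=X^s$ and $X'$ as in (1), the cuts $X'\cup Y$ and $X'\cup Y^*$ agree on $\mathrm{Ch}(\Box_a\phi)$. So both satisfy $\Box_a\phi$. Let $M^*$ be a tuple of $a$ and the members of $Y^*_a$. It has polynomial size, and $X'\cup\mu_a(M^*)$ has the same $a$-view as $X'\cup Y^*$. Now apply (1). ∎

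# 5 Instant proofs

Assume $|\mathcal A|\ge2$ and fix $a\ne\mathtt{CM}$. In this section, *prime*, *view* and $P$ mean $a$-prime, $a$-view and $P_a$.

The lower bound has three steps. Knowledge operators can quantify over subviews, subviews can select elements of nested sets, and nested sets can code very large graphs.

## 5.1 Subviews from knowledge

For a view $x$, let

$$dx=\bigcup\{P(r): r\text{ is signed by }a\text{ and }r\sqsubseteq p\text{ for some }p\in x\}.$$

Thus $dx$ contains the primes that have come back to $a$ under her own signature. It is a subview of $x$, and $d$ preserves unions. The members of $dP(p)$ are proper parts of the prime $p$.

The *height* of $x$ is the least $h$ with $d^hx=\emptyset$. The height of a prime $p$ is that of $P(p)$.

For a finite set $Z=\{z_1,\dots,z_k\}$ of primes, define its *receipt*

$$\rho Z=\bigl\langle\langle(a,z_1,\dots,z_k)\rangle_a\bigr\rangle_{\mathtt{CM}}.$$

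Then

$$P(\rho Z)=\{\rho Z,\mathtt{CM}\}\cup P(Z),\qquad dP(\rho Z)=P(Z).\tag{2}$$

In particular, $d$ maps the set of views onto itself.

Call a sentence *local* if its truth at $X$ depends only on $X_a$. We evaluate local sentences at views. Write $\mathsf B$ for $\mathsf K_a\mathsf K_{\mathtt{CM}}$, and put

$$x\sim_j y\quad\text{if}\quad d^jx\subseteq y\ \text{ and }\ d^jy\subseteq x.$$

The least $y$ with $x\sim_jy$ is $d^jx$.

**Lemma 7 (Round trips).** If $\psi$ is local, then $\mathsf B^j\psi$ is local. It holds at $x$ if and only if $\psi$ holds at all $y$ with $x\sim_jy$.

*Proof.* The case $j=0$ is immediate. For $j=1$, we show that $x\sim_1y$ if and only if there are cuts $X\equiv_{\mathtt{CM}}Y$ with $X_a=x$ and $Y_a=y$.

Suppose such cuts exist, and let $r\sqsubseteq p\in x$ be signed by $a$. Then $(\mathtt{CM},r)$ lies in $X$, hence in $Y$, and so $P(r)\subseteq y$. Thus $dx\subseteq y$, and symmetrically $dy\subseteq x$.

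Conversely, suppose $x\sim_1y$ and put $W=i_{\mathtt{CM}}\mu_a(x\cup y)$. Definition 3 gives $W_a\subseteq dx\cup dy\subseteq x\cap y$. The cuts $W\cup\mu_a(x)$ and $W\cup\mu_a(y)$ are as required.

Finally, $\sim_j$ is the $j$th power of $\sim_1$. One inclusion follows from monotonicity of $d$. For the other, if $x\sim_jy$, then the views $d^ix\cup d^{j-i}y$ for $0\le i\le j$ form a $\sim_1$-path from $x$ to $y$. ∎

**Example.** Put $\gamma_i=\mathsf K_{\mathtt{CM}}\mathsf B(a\,\mathsf k\,g_i)$. At the empty history, the joint receipt $\rho\{g_1,g_2\}$ is an instant proof to $a$ of $\gamma_1\leftrightarrow\gamma_2$. The pair of separate receipts $(\rho\{g_1\},\rho\{g_2\})$ is not, because the medium may hold her signature on just one of them.

*View formulas* are built from atoms $a\,\mathsf k\,p$, with $p$ prime, by Boolean connectives and two operators:

- $x\models\bigcirc\psi$ if $dx\models\psi$;
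- $x\models\blacklozenge\psi$ if $y\models\psi$ for some view $y\subseteq x$.

We write $\blacksquare$ for $\neg\blacklozenge\neg$.

**Lemma 8 (Defining subviews).** From a view formula $\psi$ and numbers $j,h$, one can compute in elementary time a local sentence $T(\psi,j,h)$ such that

$$x\models T(\psi,j,h)\quad\Longleftrightarrow\quad d^jx\models\psi$$

for all views $x$ of height at most $h$. This sentence uses only the atoms of $\psi$ and the modality $\mathsf B$.

*Proof.* Let $T$ commute with Boolean connectives, and put

$$\begin{aligned}
T(a\,\mathsf k\,p,\,j,\,h)&=\mathsf B^j(a\,\mathsf k\,p),\\
T(\bigcirc\psi,\,j,\,h)&=T(\psi,\,j+1,\,h),\\
T(\blacklozenge\psi,\,j,\,h)&=\mathsf B^j\neg\mathsf B^k\neg\,T(\psi,\,k,\,2k),\qquad k=j+h.
\end{aligned}$$

We argue by induction on $\psi$. The atomic case follows from Lemma 7, and the case of $\bigcirc$ is immediate.

For $\blacklozenge$, let $x\sim_jy$. Then $d^ky\subseteq d^hx=\emptyset$. Hence $y\sim_kz$ holds exactly when $d^kz\subseteq y$, and every such $z$ has height at most $2k$. Since $d^k$ is onto, $d^kz$ ranges over all subviews of $y$. By the induction hypothesis,

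$$y\models\neg\mathsf B^k\neg T(\psi,k,2k)\quad\Longleftrightarrow\quad y\models\blacklozenge\psi.$$

The right-hand side is preserved when $y$ grows. So it holds for all $y\sim_jx$ if and only if it holds for $y=d^jx$.

At each recursive step, $j+h$ increases by at most one or triples. This gives the elementary bound. ∎

## 5.2 Nested sets from subviews

Let $H_0=\{0,1\}$, and let $H_{t+1}$ be the set of nonempty subsets of $H_t$. By induction, $|H_t|>\mathrm{tower}(t)$.

Consider $m$ *pebbles*. A *level vector* $\ell$ assigns a number $\ell(v)$ to each pebble $v$. An *$\ell$-assignment* $u$ gives each pebble a value $u_v\in H_{\ell(v)}$. The *$\ell$-formulas* are Boolean combinations of the following.

- $\mathsf{one}_v$, where $\ell(v)=0$. It says that $u_v=1$.
- $\mathsf E_v\chi$, where $\ell(v)>0$ and $\chi$ is a formula for the vector $\ell'$ obtained by lowering $\ell(v)$ by one. It says that $\chi$ holds after replacing $u_v$ by some element of $u_v$.

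We write $\mathsf A_v$ for $\neg\mathsf E_v\neg$.

**Definition 4 (Palette).** A *palette of height $h$* for $m$ pebbles consists of sets $S_{v,i}$ of primes and view formulas $\varsigma_{v,i}$, for $1\le v\le m$ and $i\in\{0,1\}$, such that:

1. the sets are pairwise disjoint, and their union is a $\sqsubseteq$-antichain not containing $\mathtt{CM}$;
2. each set contains a prime of height at most $h$;
3. $x\models\varsigma_{v,i}$ if and only if $x\cap S_{v,i}\ne\emptyset$.

For example, $\{g_1\}$ and $\{g_2\}$, with the corresponding atoms, form a palette of height 1 for one pebble.

**Lemma 9 (Coding sets).** Given a palette of height $h$, there are antichains $L_t^v$ of primes other than $\mathtt{CM}$, and maps $\mathrm{val}:L_t^v\to H_t$, with the following properties.

1. Every member of $H_t$ is the value of a prime in $L_t^v$ of height at most $h+t$.
2. If $p\in L_{t+1}^v$, then $\mathrm{val}(p)=\{\mathrm{val}(q):q\in P(p)\cap L_t^v\}$.
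3. From $\ell$, an $\ell$-formula $\chi$ and the palette formulas, one can compute in elementary time a view formula $\chi^\exists$ using no further atoms. An arbitrary view $x$ satisfies $\chi^\exists$ if and only if there are primes $p_v\in x\cap L_{\ell(v)}^v$, one for each pebble, whose values satisfy $\chi$.

*Proof.* See Appendix A.2. ∎

**Corollary 1 (Two atoms suffice).** For every $m$, there is a palette for $m$ pebbles whose formulas use only the atoms $a\,\mathsf k\,g_1$ and $a\,\mathsf k\,g_2$. Its formulas and height are computable in elementary time.

*Proof.* Apply Lemma 9 to the one-pebble palette above. Let $t$ be least with $|H_t|\ge2m$. Each value $u$ of level at most $t$ is defined by a one-pebble formula $\chi_u$. At level 0, use $\mathsf{one}_1$ or its negation. At higher levels, use

$$\chi_u=\bigwedge_{u'\in u}\mathsf E_1\chi_{u'}\ \wedge\ \mathsf A_1\bigvee_{u'\in u}\chi_{u'}.$$

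These formulas have elementary size, since $t\le2m$ and each such $u$ has fewer than $2m$ elements.

Choose $2m$ distinct values $u\in H_t$. For each, take the set of primes in $L_t^1$ with value $u$, together with the formula $\chi_u^\exists$. By Lemma 9, these form a palette of height $t+1$. ∎

## 5.3 Complexity and proof length

**Lemma 10 (Coding graphs).** From a first-order sentence $\sigma$ about simple undirected graphs and a number $n$, one can compute in elementary time a pebble formula $\chi$, with all pebbles at level $n+2$, such that:

1. if $\sigma$ has a model with at most $|H_n|$ vertices, then $\chi$ is satisfiable;
2. if $u$ satisfies $\chi$, then $\sigma$ has a model with vertex set $\bigcup u_1$.

*Proof.* For distinct pebbles $v,w$ at level $t$, equality of their values is expressed by

$$\mathrm{eq}_0(v,w)=(\mathsf{one}_v\leftrightarrow\mathsf{one}_w),\qquad \mathrm{eq}_{t+1}(v,w)=\mathsf A_v\mathsf E_w\,\mathrm{eq}_t(v,w)\ \wedge\ \mathsf A_w\mathsf E_v\,\mathrm{eq}_t(v,w).$$

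Each $W\in H_{n+2}$ determines a graph on $\bigcup W\subseteq H_n$: distinct vertices are adjacent if some member of $W$ contains both. Up to isomorphism, every nonempty graph with at most $|H_n|$ vertices arises in this way, by taking its singletons and edges.

Write $\sigma$ in prenex form with variables $z_1,\dots,z_k$, and assume that each atom has two distinct variables. Use pebbles $1,\dots,k$ and $v=k+1$. Replace $\exists z_i$ by $\mathsf E_i\mathsf E_i$, and $\forall z_i$ by $\mathsf A_i\mathsf A_i$. Replace $z_i=z_j$ by $\mathrm{eq}_n(i,j)$, and adjacency of $z_i,z_j$ by

$$\neg\mathrm{eq}_n(i,j)\ \wedge\ \mathsf E_v\bigl(\mathsf E_v\,\mathrm{eq}_n(v,i)\wedge\mathsf E_v\,\mathrm{eq}_n(v,j)\bigr).$$

If all pebbles start on $W$, the resulting formula says that the graph of $W$ satisfies $\sigma$. Let $\chi$ be its conjunction with $\bigwedge_{i\le k}\mathrm{eq}_{n+2}(i,v)$. ∎

We use Trakhtenbrot's encoding of computations [L04, Section 9.1], followed by the standard coding of relational structures as graphs [H93, Section 5.5].

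**Fact 1.** For each deterministic Turing machine, there is a polynomial-time map from inputs $w$ to first-order sentences $\sigma_w$ about simple undirected graphs, with the following properties. If the machine does not accept $w$, then $\sigma_w$ has no finite model. If it accepts in $N$ steps, then $\sigma_w$ has a model of size polynomial in $N+|w|$.

**Theorem 3 (Instant meaning).** Let $|\mathcal A|\ge2$ and $a\ne\mathtt{CM}$.

1. Deciding $s\models\phi$ for instant $\phi$ is Tower-complete. Hardness holds at the empty history for sentences $a::_a^\emptyset\phi$, where $\phi$ uses only the atoms $a\,\mathsf k\,g_1$, $a\,\mathsf k\,g_2$ and the modalities $\mathsf K_a$, $\mathsf K_{\mathtt{CM}}$.
2. Among instant sentences $\phi$ for which $\emptyset\models M::_a^\emptyset\phi$ for some $M$, the size of a shortest such $M$ has no elementary bound in the size of $\phi$.

*Proof.* The upper bound is Theorem 1.

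For hardness, take a language $\mathcal L$ in Tower and an input $w$. By Fact 1, we can compute $\sigma_w$ and a number $n$, written in unary, in elementary time such that:

- if $w\in\mathcal L$, then $\sigma_w$ has a model with at most $\mathrm{tower}(n)$ vertices;
- if $w\notin\mathcal L$, then $\sigma_w$ has no finite model.

Let $\chi$ be given by Lemma 10. It is satisfiable if and only if $w\in\mathcal L$. Take a palette for its pebbles from Corollary 1, say of height $h_0$, and put

$$h=h_0+n+2,\qquad \tau=T(\chi^\exists,0,h).$$

By Lemma 9, $\chi$ is satisfiable if and only if some view of height at most $h$ satisfies $\chi^\exists$. For the forward direction, take $\bigcup_vP(p_v)$ with the $p_v$ supplied by Lemma 9.1.

The views of height at most $h$ are exactly those $y$ with $\emptyset\sim_hy$. Lemmas 7 and 8 therefore give

$$w\notin\mathcal L\quad\Longleftrightarrow\quad\emptyset\models\mathsf B^h\neg\tau.$$

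This sentence begins with $\mathsf K_a$, so it has the required form. Tower is closed under complement, which proves 1.

For 2, every nonempty view contains a constant other than $a$. Hence a view has height at most $h$ if and only if it satisfies

$$\mathrm{low}_h=\bigwedge_{c\ne a}\neg\mathsf B^h(a\,\mathsf k\,c),$$

where $c$ ranges over the constants. Put $\phi_w=\mathrm{low}_h\wedge\tau$. This sentence is local, so $\emptyset\models M::_a^\emptyset\phi_w$ if and only if $P(M)$ has height at most $h$ and satisfies $\chi^\exists$.

If $w\in\mathcal L$, a tuple of the primes $p_v$ above is such an $M$. Conversely, by Lemmas 9.2, 9.3 and 10.2, any such $M$ yields a model of $\sigma_w$ whose vertices are values of primes in $P(M)$. That model has at most $|P(M)|$ vertices.

An elementary bound on shortest proofs would thus give an elementary bound on the smallest model of $\sigma_w$, for all $w\in\mathcal L$. Exhaustive search would decide $\mathcal L$ in elementary time. For Tower-complete $\mathcal L$, this contradicts the time hierarchy theorem. ∎

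# 6 Related work

## 6.1 Logics of interactive proofs

The model, both notions of proof, and the definition of meaning are Kramer's [K12]. He studies instant proofs further in [K13], whose notation "$::$" we use. The closest earlier result on our problem is the polynomial-time decidability of message derivation noted in [K12], which covers atomic sentences. We know of no earlier decision procedure or lower bound for modal sentences in this model.

## 6.2 Knowledge in distributed systems

Representing global states by consistent cuts is standard [M89]. Lemma 2.3 is an instance of the argument that asynchronous communication cannot create common knowledge [CM86, HM90]. Our witnesses for chains correspond to the process chains of Chandy and Misra [CM86].

Model checking knowledge and time under perfect recall is non-elementary [MS99, BMM24]. Cohen and Lomuscio [CL10] obtain a large speed-up for positive specifications. In those results a finite transition system is part of the input, and the language has temporal operators. In Theorem 3 the model and the state are fixed, and the only modalities are two knowledge operators.

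Berwanger, Doyen and Soullard [BDS23] allow messages that carry entire views. Their synthesis problem gains one exponential per observer, whereas our lower bound needs only two agents. Apt and Wojtczak [AW17] decide truth in a logic of gossip for formulas without nested common knowledge. Knight, Maubert and Schwarzentruber [KMS19] study model checking for asynchronous announcements. Neither of these two settings has nested signatures as message contents.

## 6.3 Techniques

The PSPACE-hardness proof follows Ladner's method [L77]. Comparing trees of bounded height by recursive formulas is also a known technique [FG04]. Göller, Jung and Lohrey [GJL15] use it for products of modal logics, and Lemma 10 is a variant of that idea. The steps specific to this paper are the automaton construction, the normal form with its pruning lemma, and the interpretation of nested sets by knowledge about signatures (Lemmas 3–9).

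# 7 Conclusion

## 7.1 Assessment

For pairing and signing, an agent can decide which sentences a message proves to her, although she must consider infinitely many histories. Requiring persistence throughout a sentence leaves only chains of signatures relevant. This gives polynomial-space checking and polynomial-size proofs. Instant sentences can also detect how signatures group their contents, and with two agents both costs already become non-elementary.

## 7.2 Future work

Two questions remain open here.

1. Is meaning computable with Dolev–Yao encryption? A ciphertext and its key together reveal more than they do separately, so Lemma 1 no longer applies.
2. Do the instant proofs of a goal form a regular language when the reviewing community has several members? Theorem 1 shows only that this set is decidable.

# A Remaining proofs

## A.1 Proof of Lemma 6

Let $\gamma\in\mathrm{Ch}(\psi)$ hold at $Y$. We construct an event $e^*$ of size $O(n^2)$ such that $\gamma$ holds at ${\downarrow}e^*$, and every member of $\mathrm{Ch}(\psi)$ true at ${\downarrow}e^*$ is true at $Y$. The union of these down-sets, over the at most $n$ choices of $\gamma$, is then the required $Y^*$.

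**Construction.** Take a witness $e_1\succeq\dots\succeq e_{k+1}$ for $\gamma$ in $Y$. Collect the tokens of these events. For each step that uses the second clause of Definition 3, add its intermediate token $r$. After removing repetitions, we have

$$q_0\sqsubset q_1\sqsubset\dots\sqsubset q_m,\qquad m\le2k\le2n.$$

Here $q_0$ is the token of $e_{k+1}$ and has size at most $n$, while $q_m$ is the token of $e_1$. For $l\ge1$, the token $q_l$ has a proper part, so it is signed by some agent $b_l$. Define

$$q_0^*=q_0,\qquad q_l^*=\bigl\langle(q_{l-1}^*,\,b_l^{(n)})\bigr\rangle_{b_l}.$$

The starred tokens have size $O(n^2)$. They have the same signers and the same order as the original ones. So starring the tokens of $e_1,\dots,e_{k+1}$ gives another witness for $\gamma$. Let $e^*$ be its first event.

**No new chain becomes true.** The parts of $q_m^*$ are the parts of $q_0$, the names $b_l$, and the tokens $q_l^*$ for $l\ge1$. The last are pairwise distinct and have size greater than $n$. We can therefore define a map $\pi$ that sends each $q_l^*$ to $q_l$ and fixes the other parts.

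This map preserves $\sqsubseteq$ and signers, and it fixes constants. Hence $(b,q)\mapsto(b,\pi q)$ sends events to events, preserves owners and $\preceq$, and sends $e^*$ to $e_1$. It also fixes every event whose token has size at most $n$, which includes the last event of any witness for a member of $\mathrm{Ch}(\psi)$. So it sends each such witness in ${\downarrow}e^*$ to a witness for the same chain in ${\downarrow}e_1\subseteq Y$. ∎

## A.2 Proof of Lemma 9

**Levels.** Call the members of $S_{v,0}\cup S_{v,1}$ the *seeds of colour $v$*. A prime is *$v$-pure* if none of its parts is a seed of another colour. Let $L_0^v$ be the set of seeds of colour $v$. Let $L_{t+1}^v$ consist of the $\sqsubseteq$-minimal members of

$$\{p: p\text{ is a }v\text{-pure prime and }dP(p)\cap L_t^v\ne\emptyset\}.$$

Each $L_t^v$ is an antichain. Its members are $v$-pure and have a seed of colour $v$ as a part, so none of them is $\mathtt{CM}$. It follows that

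$$\text{for }w\ne v,\text{ no member of }L_{t'}^w\text{ is a part of a member of }L_t^v.\tag{3}$$

Give the members of $S_{v,i}$ the value $i$. Define values at higher levels by item 2 of the lemma. The sets so defined are nonempty.

**All values occur.** Let $Z\subseteq L_t^v$ be finite and nonempty. We claim that

$$\rho Z\in L_{t+1}^v\qquad\text{and}\qquad P(\rho Z)\cap L_t^v=Z.$$

The receipt $\rho Z$ has a seed as a proper part, so it is not itself a seed. By (2), it is $v$-pure and $dP(\rho Z)$ meets $L_t^v$.

A proper prime part $q$ of $\rho Z$ is either $\mathtt{CM}$ or a part of some $z\in Z$. In the first case $dP(q)$ is empty. In the second, it consists of proper parts of $z$, and so misses the antichain $L_t^v$. This proves minimality. The equation follows from (2) and the antichain property.

Thus $\mathrm{val}(\rho Z)=\{\mathrm{val}(z):z\in Z\}$. By (2), the height of $\rho Z$ is one more than the greatest height in $Z$. Item 1 follows by induction on $t$.

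**Levels are definable.** Put

$$\lambda_0^v=\varsigma_{v,0}\vee\varsigma_{v,1},\qquad \lambda_{t+1}^v=\blacklozenge\Bigl(\bigcirc\lambda_t^v\wedge\bigwedge_{w\ne v}\neg\lambda_0^w\Bigr).$$

We claim that $x\models\lambda_t^v$ if and only if $x$ meets $L_t^v$. For the induction step, a prime $p\in x\cap L_{t+1}^v$ supplies the required subview $P(p)$. Conversely, such a subview contains a $v$-pure prime $p$ for which $dP(p)$ meets $L_t^v$. A minimal such part of $p$ lies in $x\cap L_{t+1}^v$.

Write $\lambda_\ell=\bigwedge_v\lambda_{\ell(v)}^v$.

**Codes.** Say that $x$ *codes* an $\ell$-assignment $u$ if, for each $v$, the set $x\cap L_{\ell(v)}^v$ is nonempty and all its members have value $u_v$. We use two observations.

- **(a)** If $x$ codes $u$, then so does every subview of $x$ satisfying $\lambda_\ell$.
- **(b)** Choose $p_v\in L_{\ell(v)}^v$ for each $v$, and put $y=\bigcup_vP(p_v)$. By (3), $y\cap L_t^v=P(p_v)\cap L_t^v$ for all $t$. In particular $y\cap L_{\ell(v)}^v=\{p_v\}$, so $y$ codes the values of the $p_v$.

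**Translation.** For an $\ell$-formula $\chi$, define view formulas $\chi^\circ$ and $\chi^\exists$ together. The map $\chi\mapsto\chi^\circ$ commutes with Boolean connectives, and

$$\begin{aligned}
\mathsf{one}_v^\circ&=\varsigma_{v,1},\\
(\mathsf E_v\eta)^\circ&=\blacksquare(\lambda_\ell\to\eta^\exists),\\
\chi^\exists&=\blacklozenge\bigl(\lambda_\ell\wedge\blacksquare(\lambda_\ell\to\chi^\circ)\bigr).
\end{aligned}$$

In the second line, $\eta^\exists$ is formed with the lowered vector $\ell'$. The translation takes elementary time. We prove item 3 by induction on $\chi$, together with the assertion

$$\text{if }x\text{ codes }u,\text{ then }\quad x\models\chi^\circ\iff u\models\chi.\tag{4}$$

*Assertion (4) for $\chi$ implies item 3 for $\chi$.* Suppose that the values of primes $p_v\in x\cap L_{\ell(v)}^v$ satisfy $\chi$. By (a), (b) and (4), the subview $\bigcup_vP(p_v)$ witnesses $\chi^\exists$.

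Conversely, let $y\subseteq x$ witness $\chi^\exists$, and choose any primes $p_v\in y\cap L_{\ell(v)}^v$. The subview $\bigcup_vP(p_v)$ of $y$ satisfies $\lambda_\ell$, and hence $\chi^\circ$. By (b) and (4), the values of the $p_v$ satisfy $\chi$.

*Proof of (4).* The atomic and Boolean cases are immediate. Let $\chi=\mathsf E_v\eta$, and let $x$ code $u$.

Suppose that $u\models\chi$, with witness $u'\in u_v$. Any subview $y\subseteq x$ satisfying $\lambda_\ell$ contains primes $p_w\in L_{\ell(w)}^w$ with values $u_w$. By item 2, it also contains a part of $p_v$ in $L_{\ell(v)-1}^v$ with value $u'$. Item 3 for $\eta$ gives $y\models\eta^\exists$. Hence $x\models\chi^\circ$.

Conversely, suppose that $x\models\chi^\circ$. Choose $p_w\in x\cap L_{\ell(w)}^w$ for each $w$. Then $y=\bigcup_wP(p_w)$ satisfies $\lambda_\ell$, and hence $\eta^\exists$. Item 3 for $\eta$ supplies primes in $y$ whose values satisfy $\eta$. By (b), the prime of each colour $w\ne v$ is $p_w$, and the prime of colour $v$ lies in $P(p_v)\cap L_{\ell(v)-1}^v$. Its value therefore belongs to $u_v$. Hence $u\models\mathsf E_v\eta$. ∎
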